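\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\TF{\mathsf{TF}}
\newcommand\KL{\operatorname{KL}}
\newcommand\score{\operatorname{score}}
\newcommand\val{\operatorname{val}}
\newcommand\rd{\operatorname{rd}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cL{\mathcal{L}}
\newcommand\cP{\mathcal{P}}
\newcommand\cT{\mathcal{T}}
\newcommand\sA{\mathsf{A}}
\newcommand\sB{\mathsf{B}}

\title{One-layer transformers learn Markov chains\\ no better than a short window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A communication argument shows that the best one-layer transformer of size $s$ predicts a random Markov chain from $n$ tokens with excess loss $\Theta(1/\min\{n,s\})$.
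  Reaching excess loss $\epsilon$ therefore takes size $\Theta(1/\epsilon)$ with one layer, however long the context is, while size $O(\log(1/\epsilon))$ suffices with two.
  We also find the sharp dependence of the minimax loss on the alphabet size.
\end{abstract}

\section{Introduction}

Predicting a randomly drawn Markov chain is a standard test of in-context learning, and a setting in which trained transformers develop induction heads~\citep{olsson2022,edelman2024,nichani2024,rajaraman2024}.
For alphabet $\Sigma = \{1,\dotsc,q\}$ and order $k$, the task is the following.
\begin{itemize}
  \item A kernel $P$ is drawn from a prior. It assigns a distribution $P(\cdot \mid y)$ on $\Sigma$ to each $y \in \Sigma^k$. Under the usual \emph{Dirichlet prior}, these rows are independent Dirichlet vectors.
  \item The input is a sample $(x_1,\dotsc,x_n)$ of the stationary chain with kernel $P$.
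  \item The output is a distribution $\TF(x_1,\dotsc,x_n)$ for the next token. Its \emph{excess loss} is the amount by which its cross-entropy exceeds that of the true kernel:
  \[
    \cL_n(\TF,P) = \E_P \, \KL\bigl( P(\cdot \mid x_{n-k+1},\dotsc,x_n) \,\big\|\, \TF(x_1,\dotsc,x_n) \bigr) .
  \]
\end{itemize}
For fixed $q$ and $k$, the Bayes predictor has average excess loss $\Theta(1/n)$.
It is a function of the $(k+1)$-gram counts and the last $k$ tokens.
Two layers of size $O(\log n)$ suffice to compute these: the first copies the preceding $k$ tokens to each position, and the second counts.
Constructions of this kind appear in \citet{edelman2024}, \citet{rajaraman2024} and \citet{ekbote2025}.

The loss attainable with one layer has, to our knowledge, remained undetermined.
\citet{edelman2024} observed that trained one-layer models fail to reach the Bayes predictor.
This could be a failure of training, as it is when the kernel is fixed in advance~\citep{makkuva2025}.
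Two lower bounds point to the architecture instead.
\citet{sanford2024} proved that one layer needs size $\Omega(n)$ for the induction heads task, and \citet[Theorem 6.1]{rajaraman2024} proved a linear lower bound for computing the conditional $3$-gram estimator to within $1/(3n)$.
Both concern one prescribed function on worst-case inputs, so neither bounds the loss.
On a typical chain over a fixed alphabet, a short window solves the induction heads task with high probability, and $1/(3n)$ is far below the sampling error.
The average-case bound of \citet{peng2024} concerns a different task, function composition.

We determine the optimal one-layer loss up to constant factors.
Following \citet{sanford2024}, we measure size by $hmp$, for $h$ heads, embedding dimension $m$ and $p$ bits of precision.
Theorem~\ref{thm:bayes} shows that the optimal average excess loss is $\Theta(1/\min\{n,hmp\})$, for every fixed alphabet and order.
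Thus linear size is needed even to come within a constant factor of the Bayes predictor's excess loss on binary first-order chains.
A chain of thought with $T$ passes only replaces $hmp$ by $hmpT$.
Theorem~\ref{thm:minimax} lets the alphabet grow.
For each fixed $k$, the minimax excess loss over kernels with entries in $[1/(2q),2/q]$ is
\[
  \Theta\left( \min\left\{ 1,\; q^{k+1}\left( \frac1n + \frac{\ln q}{hmp} \right) \right\} \right) .
\]
In both theorems, it is optimal up to constants to copy as many recent tokens as fit into $hmp$ bits and ignore the rest of the input.

We start from the idea of \citet{sanford2024}, which builds on \citet{sanford2023}: give adjacent tokens to different players, and let a player summarize her tokens by her share of each head's numerator and denominator.
Their split into odd and even positions is not enough here.
For $k=1$, a player who sees every other token observes a chain with kernel $P^2$, and this generically determines $P$ up to finitely many choices.
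However, the summary works for every split.
Our main step (Lemma~\ref{lem:cut}) expands the derivative of the chain's law, in suitable directions, into a series of two-party problems.
Each has its own random split, under which the players' inputs are independent, and the weights in the series have a sum bounded independently of $n$.

The splits use the regeneration coins of \citet{athreya1978} and \citet{nummelin1978}.
Each two-party problem is handled by an $L^2$ version of the bound of \citet{hadar2019} on estimating a correlation from independent pairs of samples.
As in \citet{barnes2020}, we then turn a bound on Fisher information into a bound on risk by the van Trees argument~\citep{gill1995}.

\section{Transformer model}

We use a slight generalization of the model of \citet{sanford2024}.
A \emph{head} with embedding dimension $m$ consists of a real-valued function $\score$ and an $\R^m$-valued function $\val$.
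On a sequence $(\sigma_1,\dotsc,\sigma_i)$, its output at the last position is
\[
  Y = \frac{\sum_{j=1}^i \exp(\score(i,\sigma_i,j,\sigma_j)) \, \val(i,\sigma_i,j,\sigma_j)}{\sum_{j=1}^i \exp(\score(i,\sigma_i,j,\sigma_j))} .
\]
Both functions are arbitrary.
This covers dot-product attention with any token embeddings and with absolute, relative or rotary positional encodings.

A \emph{one-layer transformer} has $h$ heads, a rounding map and a decoder.
It has \emph{$p$ bits of precision} if the rounding map $\rd \colon \R \to \R$ is nondecreasing and takes at most $2^p$ values, as fixed-point and floating-point rounding do.
The map is applied to each coordinate of each head's output.
All other arithmetic is exact.
The decoder is an arbitrary function of $i$, $\sigma_i$ and the $hm$ rounded numbers.

The transformer may make $T \geq 1$ \emph{passes}.
In each of the first $T-1$, the decoder appends a token from an arbitrary finite scratch alphabet to the sequence.
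In the last, it returns a distribution on $\Sigma$.
The case $T=1$ is prediction without a chain of thought.
Our lower bounds extend to randomized decoders by fixing their random bits.

\section{Size of one-layer transformers for Markov chain prediction}

\begin{theorem}
  \label{thm:bayes}
  Fix $q \geq 2$, $k \geq 1$ and a Dirichlet prior.
  There are constants $c,C>0$ such that, for all $n \geq 2k$ and all positive integers $h,m,p,T$,
  \[
    \frac{c}{\min\{n,hmpT\}} \;\leq\; \inf_{\TF} \; \E_{P \sim \mathrm{prior}} \, \cL_n(\TF,P) \;\leq\; \frac{C}{\min\{n,hmpT\}} ,
  \]
  where the infimum is over one-layer transformers with these parameters.
  The lower bound holds for every prior whose density is bounded away from zero on some nonempty open set of kernels.
\end{theorem}

\begin{theorem}
  \label{thm:minimax}
  Let $q \geq 2$, $k \geq 1$, $n \geq 2k$, $p \geq \log_2(nq)$ and $T=1$.
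  Let $\cP$ be the set of order-$k$ kernels with all entries in $[1/(2q),2/q]$.
  Then
  \[
    \frac{c}{k^2}\,\epsilon \;\leq\; \inf_{\TF} \sup_{P \in \cP} \cL_n(\TF,P) \;\leq\; C_k \, \epsilon
    \qquad\text{for}\qquad
    \epsilon = \min\left\{ 1,\; q^{k+1}\left( \frac1n + \frac{\ln q}{hmp} \right) \right\} ,
  \]
  where $c>0$ is an absolute constant and $C_k$ depends only on $k$.
\end{theorem}

We prove the lower bounds in this section and the upper bounds in Appendix~\ref{sec:upper}.
The upper bounds use the unrestricted decoder and, when $T>1$, a large scratch alphabet.
Entropies are in nats, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

\subsection{Two players with independent inputs}

Suppose Alice holds $U$ and Bob holds $V$, where $U$ and $V$ are independent and take finitely many values.
Divide the $n$ input positions into three sets.
The tokens in the first are determined by $U$, and those in the second by $V$.
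The tokens in the third, which contains the last $k$ positions, are public constants.

\begin{lemma}
  \label{lem:sim}
  The following hold for every one-layer transformer.
  \begin{enumerate}
    \item[(a)] There is a deterministic protocol whose transcript $\Pi$ determines the prediction and satisfies $H(\Pi) \leq 5hmpT$.
    \item[(b)] Let $T=1$ and $e \in \Sigma$. Let $O(U,V)$ list the predictions for the $q^{k-1}$ settings of the last $k$ tokens that end in $e$. For a positive integer $N$, put $B = hm \ln\bigl(3 (N q^{k-1} 2^p)^2\bigr)$.
    There is a message $M = M(U)$ with $H(M) \leq B$ such that some function of $(M,V)$ equals $O(U,V)$ with probability at least $1 - B/N$.
  \end{enumerate}
\end{lemma}

This is the simulation of \citet{sanford2024}, adapted to reproduce the rounding exactly.
The proof is in Appendix~\ref{sec:precision}.

The next lemma limits what a transcript reveals about a sum of interactions between the players.
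For independent $U_t$ and $V_t$, call a function $G_t$ of the pair \emph{doubly centered} if $\E[G_t \mid U_t] = \E[G_t \mid V_t] = 0$.
The proof reveals the two inputs in opposite orders, a device from information complexity~\citep{barak2010}.

\begin{lemma}
  \label{lem:fisher}
  Let $U = (U_1,\dotsc,U_r)$ and $V = (V_1,\dotsc,V_r)$ have $2r$ independent coordinates.
  Let $G_t$ be a doubly centered function of $(V_t,U_t)$ with $|G_t| \leq \gamma$, and let $S = \sum_t G_t$.
  The transcript $\Pi$ of any deterministic protocol satisfies $\| \E[S \mid \Pi] \|^2 \leq 4\gamma^2 H(\Pi)$.
\end{lemma}
\begin{proof}
  Consider the orthogonal projections $\sA_t = \E[\,\cdot \mid \Pi, U_{\leq t}, V]$ and $\sB_t = \E[\,\cdot \mid \Pi, U, V_{\geq t}]$.
  Each transcript corresponds to a rectangle, so $U$ and $V$ are independent given $\Pi$.
  Hence every $\sA_t$ commutes with every $\sB_u$.
  The operators
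  \[
    \Lambda_t = (\sA_t - \sA_{t-1})(\sB_t - \sB_{t+1}) , \qquad t = 1,\dotsc,r ,
  \]
  are therefore projections whose ranges are orthogonal to one another and to all functions of $\Pi$.
  The first factor annihilates $G_u$ for $u<t$, and the second does so for $u>t$.
  Since $\sA_t G_t = \sB_t G_t = G_t$, we get $\Lambda_t S = (1 - \sA_{t-1})(1 - \sB_{t+1}) G_t$.
  The $G_t$ are orthogonal, so Bessel's inequality gives
  \[
    \| \E[S \mid \Pi] \|^2
    \leq \sum_t \bigl( \|G_t\|^2 - \|\Lambda_t S\|^2 \bigr)
    \leq \sum_t \bigl( \|\sA_{t-1} G_t\|^2 + \|\sB_{t+1} G_t\|^2 \bigr) .
  \]
  By centering, $|\sA_{t-1}G_t|$ is at most $\gamma$ times the $\ell_1$ distance between the law of $U_t$ and its law given $(\Pi,U_{<t},V)$.
  Pinsker's inequality and independence give $\|\sA_{t-1}G_t\|^2 \leq 2\gamma^2 I(U_t;\Pi \mid U_{<t},V)$.
  By the chain rule, these terms sum to at most $2\gamma^2 H(\Pi)$.
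  The terms with $\sB_{t+1}$ are bounded symmetrically.
\end{proof}

\subsection{Cutting the chain}

Let $P$ be a kernel with positive entries, and extend the stationary chain to $(x_t)_{t \in \mathbb{Z}}$.
Let $\pi$ be the law of $k$ consecutive tokens, and let $\mu$ be the law of $k+1$ consecutive tokens.
For $y,z \in \Sigma^k$, let $K(y,z)$ be the probability that the $k$ tokens following $y$ are $z$.
Choose $\lambda > 1$ with
\begin{equation}
  \label{eq:lambda}
  \lambda^{-1} \leq K(y,z)/\pi(z) \leq \lambda \qquad \text{for all } y,z .
\end{equation}
Call $g \colon \Sigma^{k+1} \to \R$ \emph{balanced} if the product $g\mu$ sums to zero over its first argument and also over its last argument, whatever the other arguments are.
Write $g_t = g(x_{t-k},\dotsc,x_t)$.
By the Markov property in the two directions of time, a balanced $g$ satisfies
\begin{equation}
  \label{eq:balanced}
  \E[g_t \mid x_{<t}] = 0 \qquad\text{and}\qquad \E[g_t \mid x_{>t-k}] = 0 .
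\end{equation}
Let $\cT = \{k+1,\dotsc,n-k\}$.

A \emph{split} consists of two lengths $\ell,\ell' \geq k$ and a random variable $W$, jointly distributed with the chain, with the following properties.
\begin{itemize}
  \item $W$ determines a set $\cJ \subseteq \cT$ for which the windows $V_t = (x_{t-\ell},\dotsc,x_{t-1})$ and $U_t = (x_t,\dotsc,x_{t+\ell'-1})$, $t \in \cJ$, are pairwise disjoint.
  \item $W$ determines those of $x_1,\dotsc,x_n$ that lie outside the windows.
  \item Given $W$, all the windows are independent, and each has its stationary law.
\end{itemize}
Given $W$, we let Alice hold $U = (U_t)_{t \in \cJ}$ and Bob hold $V = (V_t)_{t \in \cJ}$.

\begin{lemma}
  \label{lem:cut}
  There are countably many splits, indexed by $\iota$, and functions $0 \leq \kappa_\iota \leq \gamma_\iota$ of a pair of windows, with
  \[
    \sum_\iota \gamma_\iota \leq \Gamma := 3k\lambda^8 ,
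  \]
  such that the following hold for every balanced $g$.
  \begin{enumerate}
    \item[(i)] In split $\iota$, given $W$, the function $G_t = \kappa_\iota(V_t,U_t) \, g_t$ is doubly centered for each $t \in \cJ$.
    \item[(ii)] Write $S = \sum_{t \in \cT} g_t$, and $S_\iota = \sum_{t \in \cJ} G_t$ in split $\iota$. Then $\E[FS] = \sum_\iota \E[F S_\iota]$ for every function $F$ of $(x_1,\dotsc,x_n)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For a position $u$, let $y = (x_{u-k},\dotsc,x_{u-1})$ and $z = (x_u,\dotsc,x_{u+k-1})$, and define
  \[
    \omega_u = \frac{\pi(z)}{\lambda K(y,z)} \in [\lambda^{-2},1] .
  \]
  Since $(y,z)$ has law $\pi(y)K(y,z)$, the Markov property gives
  \begin{equation}
    \label{eq:omega}
    \E[\omega_u \mid x_{<u}] = \E[\omega_u \mid x_{\geq u}] = 1/\lambda .
  \end{equation}

  \emph{The splits.}
  An index $\iota$ consists of integers $i,j \geq 1$ and a residue class modulo $(i+j+1)k$.
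  Set $\ell = ik$ and $\ell' = jk$.
  For each $t \in \cT$ in the residue class, toss coins at the three positions $t-ik$, $t$ and $t+jk$.
  All these positions are distinct.
  Given the chain, the coins are independent, and the coin at $u$ shows heads with probability $\omega_u$.
  Let $\cJ$ be the set of $t$ whose three coins show heads.

  The coin positions are congruent modulo $k$.
  Cut the chain into blocks of length $k$ that start at positions in this congruence class.
  Take a finite run of blocks that covers $1,\dotsc,n$ and the blocks on both sides of every coin.
  Let $W$ record all coins, and all tokens of this run outside the windows of $\cJ$.

  The joint probability of the blocks and coins is $\pi(\text{first block})$ times one factor for each pair of adjacent blocks $y,z$.
  The factor is $K(y,z)$ if there is no coin between them, $\pi(z)/\lambda$ for heads, and $K(y,z) - \pi(z)/\lambda$ for tails.
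  Every window has heads at both ends and no coin inside.
  So the factors that involve its tokens multiply to $1/\lambda$ times its stationary probability, and they involve no other tokens.
  This proves that we have a split.

  \emph{The weights.}
  Put
  \[
    L_{t,i} = \prod_{a=1}^{i-1} (1 - \omega_{t-ak}) , \qquad
    R_{t,j} = \prod_{b=1}^{j-1} (1 - \omega_{t+bk}) , \qquad
    \kappa_\iota(V_t,U_t) = \frac{L_{t,i} R_{t,j}}{\omega_t} .
  \]
  Here $L_{t,i}$ is a function of $V_t$, and $R_{t,j}$ is a function of $U_t$.
  With $\rho = 1 - \lambda^{-2}$, we can take $\gamma_\iota = \lambda^2 \rho^{i+j-2}$.
  Then
  \[
    \sum_\iota \gamma_\iota = k\lambda^2 \sum_{i,j \geq 1} (i+j+1)\rho^{i+j-2} = k\lambda^2 (2\lambda^6 + \lambda^4) \leq \Gamma .
  \]

  \emph{Property (i).}
  Under the unconditioned chain, $(V_t,U_t)$ has density $1/(\lambda\omega_t)$ with respect to the product of its marginals.
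  So the average of $G_t$ over an independent stationary $U_t$ is $\lambda L_{t,i} \, \E[R_{t,j} g_t \mid V_t]$.
  Likewise, its average over an independent stationary $V_t$ is $\lambda R_{t,j} \, \E[L_{t,i} g_t \mid U_t]$.
  Both expectations refer to the unconditioned chain.
  Applying \eqref{eq:omega} to one factor at a time, starting with the factor farthest from $t$, gives
  \[
    \E[R_{t,j} \mid x_{<t+k}] = (1-1/\lambda)^{j-1} , \qquad \E[L_{t,i} \mid x_{\geq t-k}] = (1-1/\lambda)^{i-1} .
  \]
  Each of $x_{<t+k}$ and $x_{\geq t-k}$ determines $g_t$.
  The two averages are therefore multiples of $\E[g_t \mid V_t]$ and $\E[g_t \mid U_t]$, which vanish by \eqref{eq:balanced}.

  \emph{Property (ii).}
  Averaging over the coins shows that $\E[FS_\iota]$ is the sum, over $t \in \cT$ in the residue class, of
  \[
    \E\bigl[ F \cdot \omega_{t-ik} L_{t,i} \cdot \omega_{t+jk} R_{t,j} \cdot g_t \bigr] .
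  \]
  The series $\sum_{i \geq 1} \omega_{t-ik}L_{t,i}$ and $\sum_{j \geq 1} \omega_{t+jk}R_{t,j}$ telescope, and both converge uniformly to $1$.
  Summing over the residue classes and over $i,j$ gives $\E[FS]$.
\end{proof}

\subsection{Lower bounds on the loss}

Both proofs use two preliminary facts.
For $y \in \Sigma^k$, let $\hat P_y$ be the transformer's prediction on the input $(x_1,\dotsc,x_{n-k},y)$.
Given $x_1,\dotsc,x_{n-k}$, the last $k$ tokens equal $y$ with probability at least $\pi(y)/\lambda$.
Hence
\begin{equation}
  \label{eq:loss}
  \cL_n(\TF,P) \geq \frac1\lambda \sum_{y \in \Sigma^k} \pi(y) \, \E_P \KL\bigl( P(\cdot \mid y) \,\big\|\, \hat P_y \bigr) .
\end{equation}

Next, let $(P_\theta)_{|\theta| \leq \eta}$ be a smooth family of positive kernels that share the same $\pi$.
Both $k$-token marginals of $\mu_\theta$ equal $\pi$, so $g = \partial_\theta \ln P_\theta = (\partial_\theta \mu_\theta)/\mu_\theta$ is balanced.
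The derivative of the log-likelihood of $(x_1,\dotsc,x_{n-k})$ is $S = \sum_{t \in \cT} g_t$.
Draw $\theta$ from the density $\varphi_\eta(\theta) \propto (1 - \theta^2/\eta^2)^2$ on $[-\eta,\eta]$, for which $\int (\varphi_\eta')^2/\varphi_\eta = 10/\eta^2$.
Let $\hat\theta$ be any function of $(x_1,\dotsc,x_{n-k})$, and put $F = \hat\theta - \theta$.
The derivative of $\varphi_\eta(\theta) \, \E_\theta F$ integrates to zero, which says that $\E[F (S + \varphi_\eta'/\varphi_\eta)] = 1$.
By Cauchy--Schwarz,
\begin{equation}
  \label{eq:vantrees}
  1 \leq \E[FS] + \frac{\sqrt{10}}{\eta} \sqrt{\E F^2} ,
\end{equation}
where the expectations are over both $\theta$ and the chain.

To define the families, put $\chi(a) = (-1)^a$ for $a \leq 2\lfloor q/2 \rfloor$, and $\chi(q) = 0$ if $q$ is odd.
Thus $\sum_a \chi(a) = 0$.
We write a $(k+1)$-gram as $(a,w,b)$, with $w \in \Sigma^{k-1}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bayes}]
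  The map $P \mapsto \mu$ is a diffeomorphism from the positive kernels onto the positive distributions on $\Sigma^{k+1}$ whose two $k$-token marginals agree.
  The latter form an open subset of an affine space.
  Adding a multiple of $\Delta(a,w,b) = \chi(a)\chi(b)$ changes neither marginal.
  So the prior dominates a positive multiple of the law of $\mu_0 + \theta\Delta$, where $\mu_0$ is uniform on a small closed ball, $\theta \sim \varphi_\eta$ is independent, and $\eta$ is small.
  On the compact support of this law, the entries of $\mu$ are bounded away from zero.
  We may therefore treat $\eta$, $\lambda$, $\Gamma$, a lower bound on $\pi$ and an upper bound $g_{\max}$ on $|g|$ as constants.

  Fix $\mu_0$, with kernel $P_0$.
  For $y = (2,\dotsc,2)$ we have $P_\theta(2 \mid y) = P_0(2 \mid y) + \theta/\pi(y)$.
  Define $\hat\theta = \pi(y) \bigl( \hat P_y(2) - P_0(2 \mid y) \bigr)$ and $F = \hat\theta - \theta$.
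  By \eqref{eq:loss} and Pinsker's inequality, the loss averaged over $\theta$ is at least a constant times $\E F^2$.

  Now fix $\theta$, apply Lemma~\ref{lem:cut} to $P_\theta$, and condition on $W$ in split $\iota$.
  Lemma~\ref{lem:sim}(a), applied to the input $(x_1,\dotsc,x_{n-k},y)$, gives a transcript $\Pi$ that determines $F$.
  By Lemma~\ref{lem:fisher},
  \[
    \E_\theta[F S_\iota \mid W]
    = \E_\theta\bigl[ F \, \E_\theta[S_\iota \mid \Pi,W] \bigm| W \bigr]
    \leq \gamma_\iota \, g_{\max} \sqrt{20hmpT} \, \sqrt{\E_\theta[F^2 \mid W]} .
  \]
  Averaging over $W$ and summing over $\iota$ gives
  \[
    \E_\theta[FS] \leq \Gamma g_{\max} \sqrt{20hmpT} \, \sqrt{\E_\theta F^2} .
  \]
  The $g_t$ are martingale differences, so also $\E_\theta[FS] \leq g_{\max} \sqrt{n} \sqrt{\E_\theta F^2}$.
  Averaging these bounds over $\theta$ and substituting in \eqref{eq:vantrees} yields $\E F^2 = \Omega(1/\min\{n,hmpT\})$, uniformly in $\mu_0$.
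\end{proof}

For Theorem~\ref{thm:minimax} we perturb about $q^{k+1}$ parameters at once and use the one-way simulation.
Alice does not know which of her windows follow the query token, and this costs her a factor of order $q$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
  Let $\cA$ be the set of $(a,w,b)$ with $a$ and $b$ even, and let $D = |\cA| \geq q^{k+1}/9$.
  Put $\eta = 1/(2k)$ and $\bar a = 2\lceil a/2 \rceil$.
  Draw $(\theta_\alpha)_{\alpha \in \cA}$ independently from $\varphi_\eta$, and define
  \[
    P_\theta(b \mid a,w) = \frac{1 + \chi(a)\chi(b) \, \theta_{(\bar a,w,\bar b)}}{q} ,
  \]
  where the second term is omitted if $\chi(a)\chi(b) = 0$.
  These kernels lie in $\cP$, have uniform $\pi$, and satisfy \eqref{eq:lambda} with $\lambda = 2$.
  So $\Gamma = 768k$.
  For $\alpha = (a,w,b)$, the balanced function $g^\alpha = \partial_{\theta_\alpha} \ln P_\theta$ is bounded in absolute value by $2$ and is supported on $\{a-1,a\} \times \{w\} \times \{b-1,b\}$.
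  Define $S^\alpha$, $G_t^\alpha$ and $S_\iota^\alpha$ from $g^\alpha$ as in Lemma~\ref{lem:cut}.

  \emph{Reduction to estimation.}
  Let $\hat\theta_\alpha$ be $q \hat P_{(a,w)}(b) - 1$ clipped to $[-\eta,\eta]$.
  Put $F_\alpha = \hat\theta_\alpha - \theta_\alpha$ and $\cE = D^{-1} \sum_\alpha \E F_\alpha^2$.
  Any two distributions satisfy $\KL(\nu \| \nu') \geq \sum_b (\sqrt{\nu(b)} - \sqrt{\nu'(b)})^2$, and $(\sqrt{1+u} - \sqrt{1+v})^2 \geq (u-v)^2/6$ for $|u|,|v| \leq 1/2$.
  So \eqref{eq:loss} gives
  \[
    \E \, \cL_n(\TF,P_\theta) \geq \frac{D\cE}{12 q^{k+1}} \geq \frac{\cE}{108} .
  \]
  Applying \eqref{eq:vantrees} to each coordinate and averaging gives
  \begin{equation}
    \label{eq:vt2}
    1 \leq \frac1D \sum_\alpha \E[F_\alpha S^\alpha] + 2k\sqrt{10\,\cE} .
  \end{equation}
  The $g^\alpha$ have disjoint supports, so $\sum_\alpha \E (S^\alpha)^2 \leq 4n$, and the first term of \eqref{eq:vt2} is at most $2\sqrt{n\cE/D}$.
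  Hence $\cE = \Omega(\min\{k^{-2}, D/n\})$.
  This proves the bound if $n \leq q^{k+1}$ or $hmp \geq n \ln q$.

  In the remaining case, $n$, $k$, $q^{k-1}$ and $hmp$ are all at most $2^p$.
  We use Lemma~\ref{lem:sim}(b) with $N = 2^{40p}$.
  Then
  \begin{equation}
    \label{eq:params}
    B \leq 84\,hmp \qquad\text{and}\qquad 2\Gamma\sqrt{nB/N} \leq 1/2 .
  \end{equation}

  \emph{One split and one query token.}
  Fix $\theta$, a split $\iota$, a value of $W$ and a symbol $e$.
  Until \eqref{eq:onesplit}, all expectations are conditional on $\theta$ and $W$.
  Let $\cA_e$ consist of those $(a,w,b) \in \cA$ for which the context $(a,w)$ ends in $e$.
  Let $M$ be the message of Lemma~\ref{lem:sim}(b).
  We claim that
  \begin{equation}
    \label{eq:trace}
    \sum_{\alpha \in \cA_e} \bigl\| \E[S_\iota^\alpha \mid M,V] \bigr\|^2 \leq \frac{32\gamma_\iota^2 B}{q \ln q} .
  \end{equation}
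  Let $\nu$ be the law of $U_t$, and let $\nu_t$ be its law given $M$.
  By centering,
  \[
    X_t^\alpha := \E[G_t^\alpha \mid M,V] = \sum_u G_t^\alpha(V_t,u) \bigl( \nu_t(u) - \nu(u) \bigr) .
  \]
  Given $M$, the variables $X_t^\alpha$, $t \in \cJ$, are independent and have mean zero.
  So the left side of \eqref{eq:trace} equals $\sum_{t} \sum_{\alpha \in \cA_e} \|X_t^\alpha\|^2$.

  For even $b$, let $d_b$ be the sum of $|\nu_t(u) - \nu(u)|$ over the windows $u$ that begin with $b-1$ or $b$.
  For a given $V_t$ and $b$, at most one $\alpha = (a,w,b)$ has $X_t^\alpha \neq 0$, and for it $|X_t^\alpha| \leq 2\gamma_\iota d_b$.
  This $\alpha$ can lie in $\cA_e$ only if $V_t$ ends in $e-1$ or $e$.
  That event has probability at most $2/q$ and is independent of $M$.
  Thus
  \[
    \sum_{\alpha \in \cA_e} \|X_t^\alpha\|^2 \leq \frac{8\gamma_\iota^2}{q} \, \E \sum_b d_b^2 .
  \]
  The convex function $f(v) = (1+v)\ln(1+v) - v$ satisfies $f(v) \geq f(|v|)$ for $v \geq -1$.
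  Also $f(v)/v^2$ is decreasing for $v>0$, and $f(q) \geq (q/2)\ln q$.
  The set of windows that defines $d_b$ has $\nu$-measure $2/q$, and $d_b \leq 2$.
  By Jensen's inequality on each such set,
  \[
    \KL(\nu_t \| \nu)
    = \sum_u \nu(u) \, f\Bigl( \frac{\nu_t(u)}{\nu(u)} - 1 \Bigr)
    \geq \sum_b \frac2q \, f\Bigl( \frac{q d_b}{2} \Bigr)
    \geq \frac{f(q)}{2q} \sum_b d_b^2
    \geq \frac{\ln q}{4} \sum_b d_b^2 .
  \]
  Finally, $\sum_t \E \KL(\nu_t \| \nu) = \sum_t I(U_t;M) \leq H(M) \leq B$, because the $U_t$ are independent.
  This proves \eqref{eq:trace}.

  For $\alpha \in \cA_e$, the variable $F_\alpha$ is a function of $O(U,V)$ and ranges over an interval of length at most $1$.
  Hence $\|F_\alpha - \E[F_\alpha \mid M,V]\|^2 \leq B/N$.
  Also $\|S_\iota^\alpha\| \leq 2\gamma_\iota\sqrt n$.
  Write
  \[
    \E[F_\alpha S_\iota^\alpha] = \E\bigl[ F_\alpha \, \E[S_\iota^\alpha \mid M,V] \bigr] + \E\bigl[ (F_\alpha - \E[F_\alpha \mid M,V]) \, S_\iota^\alpha \bigr] .
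  \]
  Then Cauchy--Schwarz and \eqref{eq:trace} give
  \begin{equation}
    \label{eq:onesplit}
    \sum_{\alpha \in \cA_e} \E[F_\alpha S_\iota^\alpha]
    \leq \gamma_\iota \Biggl( \frac{32B}{q \ln q} \sum_{\alpha \in \cA_e} \E F_\alpha^2 \Biggr)^{1/2} + 2\gamma_\iota |\cA_e| \sqrt{\frac{nB}{N}} .
  \end{equation}

  \emph{Conclusion.}
  Average \eqref{eq:onesplit} over $W$, sum over $\iota$ using Lemma~\ref{lem:cut}(ii), sum over the $q$ symbols $e$, and average over $\theta$.
  By concavity of the square root,
  \[
    \frac1D \sum_\alpha \E[F_\alpha S^\alpha] \leq \Gamma \sqrt{\frac{32B\,\cE}{D \ln q}} + 2\Gamma\sqrt{\frac{nB}{N}} .
  \]
  Together with \eqref{eq:vt2} and \eqref{eq:params}, this gives $\cE = \Omega\bigl( k^{-2} \min\{1, D \ln q/(hmp)\} \bigr)$, as required.
\end{proof}

Some experiments draw the first $k$ tokens uniformly rather than from $\pi$~\citep{ekbote2025}.
Both lower bounds hold in that setting too.
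That law dominates $q^{-k}$ times the stationary law, and the two coincide for the kernels in the last proof.

\appendix

\section{Precision details}
\label{sec:precision}

We prove Lemma~\ref{lem:sim}.
When the last token is known to both players, each coordinate of each head has the form
\[
  Y = \frac{A_1 + A_2}{Z_1 + Z_2} .
\]
Alice computes $(A_1,Z_1)$ from her positions, and Bob computes $(A_2,Z_2)$ from all the others.
The level sets of $\rd$ are intervals, separated by fewer than $2^p$ thresholds.
For a threshold $\tau$, the sign of $Y - \tau$ is the sign of
\begin{equation}
  \label{eq:compare}
  (A_1 - \tau Z_1) - (\tau Z_2 - A_2) .
\end{equation}

\paragraph{Part (a).}
Binary search finds $\rd(Y)$ from at most $p$ such signs.
Each requires comparing a real number $a(U)$ with a real number $b(V)$.
Given the transcript so far, $U$ and $V$ are still independent.
Let $\zeta$ be a median of $a(U)$ under this conditional law.
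The players announce the signs, in $\{-,0,+\}$, of $a(U) - \zeta$ and $b(V) - \zeta$.
This settles the comparison unless both signs are $+$ or both are $-$, which happens with probability
\[
  \Pr[a > \zeta]\Pr[b > \zeta] + \Pr[a < \zeta]\Pr[b < \zeta] \leq 1/2 .
\]
In that case they repeat.
The process ends because Alice's set of possible inputs shrinks each time, and it takes at most two rounds in expectation.

After handling all $hm$ coordinates, both players know the decoder's output.
A scratch token is thus public, and the next pass is simulated in the same way.
The transcripts form a prefix-free set over a nine-letter alphabet, with expected length at most $2hmpT$.
Hence $H(\Pi) \leq 2hmpT \ln 9 \leq 5hmpT$.

\paragraph{Part (b).}
We use a sampling argument in the spirit of \citet{kremer1999}.
Fix any $N$ values $v^1,\dotsc,v^N$ of Bob's input, and one coordinate of one head.
Alice's point $(A_1,Z_1) \in \R^2$ is the same for all settings of the last $k$ tokens that end in $e$.
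As Bob's input, that setting and $\tau$ vary, \eqref{eq:compare} gives at most $L = Nq^{k-1}2^p$ affine functions of this point.
An arrangement of $L$ lines has at most $2L^2+1 \leq 3L^2$ faces of all dimensions, so there are at most $3L^2$ sign patterns.
Therefore $(O(U,v^1),\dotsc,O(U,v^N))$ takes at most $(3L^2)^{hm} = \exp(B)$ values.

Now let $V^1,\dotsc,V^N$ be independent copies of $V$, independent of $U$, and put $O^r = O(U,V^r)$.
By the chain rule, some $r$ satisfies
\[
  H(O^r \mid O^1,\dotsc,O^{r-1},V^1,\dotsc,V^N) \leq B/N .
\]
Fix values $v^i$ of the copies other than $V^r$ for which this bound still holds.
Let $M = (O(U,v^i))_{i<r}$.
Then $H(M) \leq B$ and $H(O(U,V) \mid M,V) \leq B/N$.
Bob guesses the most likely value of $O(U,V)$.
His error probability is at most $B/N$, since every distribution $\nu$ satisfies $1 - \max \nu \leq -\ln \max \nu \leq H(\nu)$.
\qed

\section{Upper bound details}
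\label{sec:upper}

\paragraph{Reading a window.}
Encode each token by $\lceil \log_2 q \rceil$ bits, and let
\[
  w = \min\bigl\{ n, \lfloor hmpT / \lceil \log_2 q \rceil \rfloor \bigr\} .
\]
Assign the bits of the last $w$ tokens to distinct slots.
A slot consists of a pass, a head, a coordinate and a digit $r \in \{0,\dotsc,p-1\}$.
Set all scores to zero.
In a pass over a sequence of length $i$, a token adds $i \, 2^r$ times its bit to the value coordinate of each slot that it occupies.
Every head coordinate is then an integer in $\{0,\dotsc,2^p-1\}$ with the assigned bits as its digits, and we choose $\rd$ to fix these integers.
Each scratch token records all bits read so far.
The final decoder can thus apply any predictor to the last $w$ tokens.

If $w < 4k$, or if $\epsilon = 1$ in Theorem~\ref{thm:minimax}, the uniform prediction suffices.
Its excess loss is at most $\ln q$ in general and at most $\ln 2$ on $\cP$.
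So assume $w \geq 4k$.
By stationarity, we may call the window $(x_1,\dotsc,x_w)$.
It remains to bound the loss of predicting from it, which we do by standard arguments.

\paragraph{Empirical transitions.}
Among $r$ consecutive transitions, let $N_y$ count those with context $y$, and let $N_{y,b}$ count those that also produce $b$.
Let $\tilde P_y(b) = N_{y,b}/N_y$, or $1/q$ if $N_y = 0$.
By \eqref{eq:lambda}, $K$ contracts total variation distance by a factor $1 - 1/\lambda$, and $0 \leq K(\cdot,y) \leq \lambda\pi(y)$.
Hence $|K^j(y',y) - \pi(y)| \leq \lambda(1-1/\lambda)^{j-1}\pi(y)$ for $j \geq 1$.
Summing covariances gives $\operatorname{Var} N_y \leq 4k\lambda^2 r\pi(y)$.
Also, each $N_{y,b} - N_y P(b \mid y)$ is a sum of martingale differences, and their second moments sum over $b$ to at most $r\pi(y)$.
For the event $E_y = \{N_y \geq r\pi(y)/2\}$, it follows that
\begin{equation}
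  \label{eq:empirical}
  \Pr[E_y^c] \leq \frac{16k\lambda^2}{r\pi(y)} ,
  \qquad
  \E\Bigl[ \mathbf{1}_{E_y} \sum_b \bigl( \tilde P_y(b) - P(b \mid y) \bigr)^2 \Bigr] \leq \frac{4}{r\pi(y)} .
\end{equation}

\paragraph{Upper bound in Theorem~\ref{thm:minimax}.}
For $P \in \cP$ we can take $\lambda = 4^k$.
Compute $\tilde P$ from the $r = w - 2k$ transitions in $(x_1,\dotsc,x_{w-k})$.
If the last $k$ tokens are $y$, predict with the Euclidean projection of $\tilde P_y$ onto the distributions with entries in $[1/(2q),2/q]$.
The KL divergence from the true row to this prediction is at most $\ln 4$.
It is also at most the $\chi^2$ divergence, and hence at most $2q \sum_b (\tilde P_y(b) - P(b \mid y))^2$.
Given the earlier tokens, the context $y$ has probability at most $\lambda\pi(y)$.
By \eqref{eq:empirical}, the excess loss is at most
\[
  \lambda \sum_y \pi(y) \, \frac{8q + 16k\lambda^2 \ln 4}{r\pi(y)} \leq \frac{C_k' \, q^{k+1}}{w}
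\]
for a constant $C_k'$ that depends only on $k$.
Since $1/w = O(1/n + \ln q/(hmp))$, this is the claimed bound.

\paragraph{Upper bound in Theorem~\ref{thm:bayes}.}
Use the Bayes predictor given the window.
Its average excess loss is
\[
  R_w = I(P;x_{w+1} \mid x_1,\dotsc,x_w) = H(x_{w+1} \mid x_1,\dotsc,x_w) - H(x_{k+1} \mid x_1,\dotsc,x_k,P) ,
\]
which is nonincreasing for $w \geq k$ by stationarity.
Let $d = q^k(q-1)$ and $I_w = I(P;x_1,\dotsc,x_w)$.
We show that $I_w = (d/2)\ln w + O(1)$.
This implies $wR_{2w} \leq I_{2w} - I_w = O(1)$, and so $R_w = O(1/w)$.

On any string of length at most $w$, the code of \citet{kt1981} has log loss within $\frac{q-1}{2}\ln w + O(1)$ of the best i.i.d.\ model.
Using one copy of it for each context gives $I_w \leq (d/2)\ln w + O(1)$.

For the other direction, let $\beta$ be the smallest entry of $P$.
Then $\pi(y) \geq \beta^k$, and we can take $\lambda = \beta^{-k}$.
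By \eqref{eq:empirical} with $r = w-k$, the error $\xi$ in each entry of $\tilde P$ satisfies $\E[w\xi^2 \mid P] \leq C'\beta^{-3k}$ for a constant $C'$.
The differential entropy of that entry of $P$ given the window is at most its cross-entropy against the Cauchy density of scale $w^{-1/2}$ centered at the estimate.
By Jensen's inequality, this is at most
\[
  -\tfrac12 \ln w + O(1) + \E \ln\bigl( 1 + C'\beta^{-3k} \bigr) .
\]
Under a Dirichlet prior, $\E \ln(1/\beta)$ and the differential entropy of $P$ are finite.
Summing over the $d$ free entries gives $I_w \geq (d/2)\ln w - O(1)$.
\qed

\end{document}
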